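# Nearly Sharp Limits of Subspace Mixtures in Overparameterized Models for Linear Regression Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace meta-learning confines the weights of each task model to one of $K$ learned $m$-dimensional subspaces. We ask how much the choice of model can accelerate the decay of the risk as $K\to\infty$. The tasks are linear regression problems with Gaussian inputs in $\mathbb R^d$, whose regression vectors lie on an $s$-dimensional manifold. Fix any model with $D\ge d>m$ weights that is definable in an o-minimal structure, as standard neural networks are, and put
$$p_0=\frac1s\Big(s!\,\frac{m(D-m)}{d-m}\Big)^{1/s}.$$
For almost every polynomial task manifold of sufficiently high degree, we show that the excess risk is at least $K^{-2(p_0+1)-o(1)}$. For $m>s$, we construct a model whose best mixture has risk $K^{-2p_0+O(1)}$ on every smooth immersed manifold, where the $O(1)$ does not depend on $D$. For one-dimensional task families, $m\ge2$ and large $d$, a sufficiently deep linear network of width $h$ attains $K^{-2mh}$. This exponent is exactly optimal among definable models with as many weights.

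## 1. Introduction

Meta-learning uses past tasks to reduce the work needed on a new one. When tasks are diverse, one shared initialization is too restrictive. Jiang, Kwok & Zhang (2022) therefore proposed MUSML, which learns $K$ subspaces of weight space. A new task is fitted in each subspace, and the fit with the lowest training loss is kept.

They motivate the mixture as an approximation to a nonlinear manifold of tasks, and emphasize that it applies to any model. Their excess risk bound (Theorem 3.7 there) contains an approximation term, but gives no rate for it.

For a linear model, a rate follows from Taylor expansion. For a nonlinear model, a flat subspace of weights gives a curved family of predictors, which may follow the task manifold much more closely. It is not clear that this gain has any limit. In particular, counting the $KmD$ meta-parameters gives no lower bound for a fixed polynomial manifold, which is described by finitely many numbers.

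In this paper, we determine the possible gain for linear regression tasks. In a model with $D$ weights, an $m$-dimensional subspace is worth at most about
$$H=\Big\lfloor\frac{m(D-m)}{d-m}\Big\rfloor \tag{1}$$
dimensions of the linear model. When $m>s$, a suitable model realizes nearly all of this.

Our contributions are as follows. (i) We prove a lower bound for every fixed definable model and almost every polynomial task manifold of degree $n\ge H$. It needs neither continuity of the model nor bounded weights. (ii) For $m>s$, we show that its exponent is optimal up to an additive constant independent of $D$. (iii) For $m>s$, large width and large $d$, we show that deep linear networks are nearly optimal. For $s=1$ and large $d$, they are exactly optimal at every width. (iv) For $d\ge2(m+s)$, we prove a bound of the same order for arbitrary Lipschitz models with bounded bases and coefficients.

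**Notations.** Let $Q=[0,1]^s$, $\mathbb N=\{0,1,\dots\}$ and $\Gamma(t)=(s!\,t)^{1/s}/s$. For $\alpha\in\mathbb N^s$, write $|\alpha|=\sum_i\alpha_i$ and $z^\alpha=\prod_iz_i^{\alpha_i}$. The unit multi-indices are $e_1,\dots,e_s$. For a set, $|\cdot|$ is its cardinality or Lebesgue measure. Norms are Euclidean or Frobenius. The positive constants $c,C$ may change between lines. Unless stated otherwise, they may depend on the model, the task manifold, the dimensions and the chosen exponents, but never on $K$, the subspaces or the accuracy $\varepsilon$.

## 2. Related Work

**Unions of subspaces.** Approximation by the best of $K$ subspaces goes back to the nonlinear widths of Temlyakov (1998). Canas et al. (2012) approximate an $s$-manifold by $s$-flats with squared error $O(K^{-4/s})$. Bonito et al. (2020) obtain higher-order upper bounds from local Taylor spaces. In these works, the subspaces are flat in the space where the error is measured.

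**Nonlinear parameterizations.** Lower bounds for a single nonlinear family are known for polynomial maps (Warren, 1968; Buchfink et al., 2023) and Lipschitz maps (Petrova & Wojtaszczyk, 2021). Zhang (2026) gives sharp rates over Hölder classes for networks whose weights depend affinely on a latent vector. There, accuracy comes from enlarging the family or the network. Here, the model is fixed and $K$ grows. For curves, predicting the order of contact by counting parameters is familiar from geometric Hermite interpolation (de Boor et al., 1987).

**Techniques.** Our lower bound adapts the determinant method of Bombieri & Pila (1989) and the near-critical value argument of Yomdin (1983). The constant in $\Gamma$ is the one in the inequality of de Fernex et al. (2004) between colength and log canonical threshold. Lemma A.2 is a real-variable counterpart of that inequality, and borrows its degeneration to monomials. Our construction splits a polynomial into small and large steps, as in Paterson & Stockmeyer (1973).

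## 3. Methodology

Let $\varphi:Q\to\mathbb R^d$ be smooth on a neighborhood of $Q$. A task is drawn by sampling $\theta$ uniformly from $Q$. Its samples are $y=\mathbf x^\top\varphi(\theta)+\xi$, where $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I)$ and $\xi$ is independent centered Gaussian noise. This is the regression setting of Proposition 3.1 in Jiang et al. (2022).

Let $f(\mathbf x;\mathbf w)$ be a model with $\mathbf w\in\mathbb R^D$, where $1\le m<d\le D$. Define the *approximation risk*
$$\mathcal E_K=\inf_{\mathbf S_1,\dots,\mathbf S_K\in\mathbb R^{D\times m}}\int_Q\min_k\inf_{\mathbf v\in\mathbb R^m}\mathbb E_{\mathbf x}\big(f(\mathbf x;\mathbf S_k\mathbf v)-\mathbf x^\top\varphi(\theta)\big)^2\,d\theta. \tag{2}$$
Under the squared loss, any method that predicts from $K$ such subspaces exceeds the Bayes risk by at least $\mathcal E_K$. This holds for any number of tasks, samples and gradient steps.

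### 3.1. Linear Models

We first recall the baseline $f(\mathbf x;\mathbf w)=\mathbf x^\top\mathbf w$.

**Proposition 3.1** (standard; see Bonito et al., 2020). *For the linear model, if $m\ge\binom{r-1+s}{s}$, then $\mathcal E_K\le CK^{-2r/s}$.*

To see this, split $Q$ into $\lfloor K^{1/s}\rfloor^s$ equal cubes. On each, use the span of the derivatives of $\varphi$ of order less than $r$ at the center. The largest admissible $r$ satisfies $r/s\ge\Gamma(m)-1$.

### 3.2. Proposed Construction

Now consider the deep linear network $f(\mathbf x;\mathbf w)=\mathbf W_L\cdots\mathbf W_1\mathbf x$, whose hidden layers have width $h$. It represents the same functions as the linear model. However, we show that one of its $m$-dimensional subspaces can carry about $mh$ Taylor coefficients.

Let $m>s$ and $q=\lceil m^{1/s}\rceil$. Set
$$r=\begin{cases}mh,&s=1,\\ \lceil(s!\,mh)^{1/s}\rceil-s(2q-1),&s\ge2.\end{cases} \tag{3}$$
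Then $r/s\ge\Gamma(mh)-3m^{1/s}$. We assume $r\ge1$, as the upper bounds are otherwise trivial.

**Lemma 3.2.** *There are sets $A,B\subset\mathbb N^s$ and a shift $\kappa\in\mathbb N^s$ such that:*

*(i) $|A|=m$ and $0,e_1,\dots,e_s\in A$;*

*(ii) $|B|\le h$, and $|b|\le(s!\,mh)^{1/s}-1$ for $b\in B$;*

*(iii) every $\alpha$ in $\Delta=\kappa+\{\beta\in\mathbb N^s:|\beta|<r\}$ is uniquely a sum $a(\alpha)+b(\alpha)$ with $a(\alpha)\in A$ and $b(\alpha)\in B$.*

We index the coordinates of $\mathbf v$ by $A$ and the hidden units by $B$. The bases are built in Algorithm 1.

---

**Algorithm 1** Subspace bases for a linear network of depth $L\ge(s!\,mh)^{1/s}$.

1. Split $Q$ into $\lfloor K^{1/s}\rfloor^s$ equal cubes. For each center $\theta_k$, perform steps 2–5 with $z=\mathbf 1+\theta-\theta_k$.
2. Expand $z^{-\kappa}\varphi(\theta)$ to degree $r-1$ at $z=\mathbf 1$. Multiply by $z^\kappa$ to obtain $\sum_{\alpha\in\Delta}\mathbf c_{k,\alpha}z^\alpha$.
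3. Set row $b$ of $\mathbf W_1$ to $\sum_{a\in A:\,a+b\in\Delta}v_a\mathbf c_{k,a+b}^\top$.
4. Make $\mathbf W_2,\dots,\mathbf W_{L-1}$ diagonal. Of the $L-1$ weights leading from unit $b$ to the output, set $b_i$ equal to $v_{e_i}$ for each $i$, and the rest equal to $v_0$.
5. Set all other weights to zero. Let $\mathbf S_k$ be the resulting linear map $\mathbf v\mapsto\mathbf w$.

---

**Theorem 3.3.** *Let $m>s$ and $L\ge(s!\,mh)^{1/s}$. For every smooth $\varphi$, the deep linear network satisfies $\mathcal E_K\le CK^{-2r/s}$, with $r$ as in (3). The bases and coefficients used are bounded independently of $K$.*

Under a nondegeneracy condition, the base learner of MUSML realizes this rate.

**Proposition 3.4.** *In addition, suppose that $r>m$, that the labels are noiseless, and that the derivatives $\partial^\alpha\varphi$, $|\alpha|<r$, are linearly independent at every point of $Q$. In each subspace of Algorithm 1, run $T_{in}\ge C\log K$ gradient steps from $\mathbf v=\mathbf 1$ with a sufficiently small fixed step size. Select the lowest training loss. If $K$ is large and the task has $N_{tr}\ge C(mh+\log(K/\delta))$ samples, its excess risk is at most $CK^{-2r/s}$ with probability at least $1-\delta$.*

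### 3.3. Analysis

We now show that no reasonable model can do much better. Some assumption is needed, since a space-filling curve gives $\mathcal E_1=0$ with $m=1$. All proofs are in Appendix A.

**Assumption 3.5.** The function $f:\mathbb R^d\times\mathbb R^D\to\mathbb R$ is definable in an o-minimal expansion of the real field.

This covers every finite composition of arithmetic operations, comparisons, roots, exponentials and logarithms (Wilkie, 1996). It thus includes ReLU and sigmoid networks, pooling, normalization and attention. Frozen weights are allowed and do not count towards $D$.

Below, "almost every polynomial of degree $n$" refers to Lebesgue measure on the coefficients of polynomial maps of degree at most $n$.

**Theorem 3.6.** *With Assumption 3.5, let $H$ be as in (1) and let $n\ge H$. For almost every polynomial $\varphi$ of degree $n$,*
$$K^{2p}\,\mathcal E_K\to\infty\qquad\text{for every }p>\Gamma(H)+1. \tag{4}$$
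*If $s=1$, this holds for every $p>H$.*

The bound depends on the architecture only through its number of weights. The exceptional set must depend on the model, because for $m\ge s$ a given manifold can be built into $f$. The subspaces, on the other hand, may be chosen with full knowledge of $\varphi$.

Theorems 3.3 and 3.6 together give the following.

**Corollary 3.7.** *Let $m>s$, $L\ge(s!\,mh)^{1/s}$ and $d\ge mh(m+Lh)$. Let $D$ be the number of weights of the deep linear network. Then $H=mh$, and the following hold.*

*(i) The network has $\mathcal E_K=O(K^{-2p})$ for every smooth $\varphi$, with $p=mh$ if $s=1$ and $p=(1-9h^{-1/s})\Gamma(mh)$ in general.*

*(ii) No model with $D$ weights satisfying Assumption 3.5 has this property for $p>mh$ if $s=1$, or for $p>\Gamma(mh)+1$ in general.*

The next result shows that the denominator $d-m$ in (1) is also correct when $d$ is small. Let $p^\star(D)$ be the supremum of all $p$ for which some model with $D$ weights, satisfying Assumption 3.5, has $\mathcal E_K=O(K^{-2p})$ for every smooth immersion $\varphi$.

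**Theorem 3.8.** *For fixed $s<m<d$,*
$$p^\star(D)=\frac1s\Big(\frac{s!\,mD}{d-m}\Big)^{1/s}+O(1)\qquad\text{as }D\to\infty.$$

Finally, definability can be replaced by Lipschitz and compactness conditions like those in Assumption 3.2 of Jiang et al. (2022). This costs a constant factor in the exponent.

**Theorem 3.9.** *Suppose that $\mathbf w\mapsto f(\cdot;\mathbf w)$ is Lipschitz into $L^2(\mathcal N(\mathbf 0,\mathbf I))$ on bounded sets. Restrict $\mathbf S_k$ and $\mathbf v$ in (2) to fixed closed balls. Let $d\ge2(m+s)$ and $n\ge(4\,s!\,mD/d)^{1/s}$. For almost every polynomial $\varphi$ of degree $n$, we have $K^{2p}\mathcal E_K\to\infty$ for every $p>8\,\Gamma(mD/d)$.*

## 4. Examples

Jiang et al. (2022) recommend $m=2$ in practice. Table 1 gives the exact exponents for this choice when $s=1$. Each entry is also optimal among definable models with the same number of weights.

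*Table 1.* Approximation risk for $s=1$, $m=2$ and $d\ge520$, for almost every polynomial curve of degree $n\ge20$.

| Model | Weights $D$ | $\mathcal E_K$ |
|---|---|---|
| Linear model | $d$ | $K^{-4+o(1)}$ |
| Linear network, width 2, depth 4 | $2d+10$ | $K^{-8+o(1)}$ |
| Linear network, width 5, depth 10 | $5d+205$ | $K^{-20+o(1)}$ |

All three models represent the same functions and adapt two numbers per subspace. The differences come entirely from the parameterization.

The last row has the rate that Proposition 3.1 gives for the linear model with $m=10$, and both store about $10d$ numbers per subspace. The network reduces the number of coordinates adapted on a new task from ten to two. By Theorem 3.6, no other definable model of that size gets a better exponent from two-dimensional subspaces.

## 5. Conclusion

For linear regression tasks on an $s$-dimensional manifold and $s<m<d$, we determined, up to an additive constant, the best exponent that a subspace mixture can have in a definable model. In high dimension, it is governed by the product of the subspace dimension and the overparameterization ratio $D/d$.

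The results are asymptotic in $K$, with all other quantities fixed. Our bases are built from $\varphi$, and we do not claim that meta-training finds them. The lower bounds also hold for $m\le s$, but we do not match them there.

## A. Proofs

Let $\nu_n(\theta)=(\theta^\alpha)_{|\alpha|\le n}$. Put $N_n=\binom{n+s}{s}$ and $P_n=\sum_{|\alpha|\le n}\alpha_1=nN_n/(s+1)$. We begin with two lemmas that do not involve the model.

**Lemma A.1.** *Let $\eta>0$. Every compact subset $E$ of an axis-parallel unit cube with $|E|>0$ contains points $\theta_1,\dots,\theta_{N_n}$ such that*
$$\big|\det[\nu_n(\theta_1),\dots,\nu_n(\theta_{N_n})]\big|\ge c\,|E|^{(1+\eta)P_n},$$
*where $c$ depends only on $s,n,\eta$.*

*Proof.* The case $n=0$ is trivial. By greedy selection, a subset of $\mathbb R$ of measure $\tau$ contains $n+1$ points at mutual distance at least $\tau/(2n+2)$. The Vandermonde formula then settles $s=1$.

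For $s\ge2$, let $\tau(u)$ be the measure of the set of $t$ for which the slice of $E$ with first coordinate $t$ has measure at least $u$. With $a=\sup_{0<u\le1}u\tau(u)$,
$$|E|=\int_0^1\tau(u)\,du\le\int_0^1\min(1,a/u)\,du\le Ca^{1/(1+\eta)}.$$
So some $u$ has $u\tau\ge c|E|^{1+\eta}$, where $\tau=\tau(u)$. Choose $c\tau$-separated values $t_0,\dots,t_n$ whose slices have measure at least $u$. In slice $j$, choose points by induction for degree $n-j$.

Write a point as $(t,\theta')$. Replace the monomials by $\prod_{i<j}(t-t_i)\,\theta'^{\alpha'}$, where $|\alpha'|\le n-j$. This preserves the determinant and makes the matrix block triangular. The product of the diagonal block determinants has absolute value at least
$$c\,\tau^{\sum_\alpha\alpha_1}\,u^{(1+\eta)\sum_\alpha\alpha_2}\ge c(u\tau)^{(1+\eta)P_n}\ge c|E|^{(1+\eta)^2P_n}.$$
As $\eta$ is arbitrary, the claim follows. □

**Lemma A.2.** *Let $n\ge H\ge1$ and $0<\lambda<1/\Gamma(H)$. For all subspaces $\mathbb V\subset\mathbb R^{N_n}$ of dimension at most $H$ and all $\varepsilon>0$,*
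$$|\{\theta\in Q:\operatorname{dist}(\nu_n(\theta),\mathbb V)\le\varepsilon\}|\le C\varepsilon^\lambda.$$

*Proof.* We may assume $\dim\mathbb V=H$ and $\varepsilon\le1$. By compactness, it suffices to treat $(\theta,\mathbb V)$ in some neighborhood of an arbitrary pair $(\theta_0,\mathbb V_0)$. Fix a large integer $l$, and let $N=N_l$.

**Step 1: polynomials close to monomials.** The polynomials $\langle\mathbf u,\nu_n\rangle$ with $\mathbf u\perp\mathbb V$ form a space $W(\mathbb V)$ of codimension $H$. Expand them in powers of $\theta-\theta_0$. Order the exponents by $\omega\cdot\alpha$, where $\omega$ has positive, rationally independent entries.

Let $I$ be the set of lowest exponents of nonzero elements of $W(\mathbb V_0)$. It omits exactly $H$ exponents of degree at most $n$. Define
$$\Lambda=\{\alpha\in\mathbb N^s:\text{no }\beta\in I\text{ has }\beta\le\alpha\text{ coordinatewise}\}.$$
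This set is downward closed and disjoint from $I$. An element of degree at least $n$ would give a chain of $n+1>H$ elements of degree at most $n$. Hence there is no such element, and $|\Lambda|\le H$.

For $\beta\in I$, choose an element of $W(\mathbb V_0)$ with lowest term $(\theta-\theta_0)^\beta$. Substitute $\theta=\theta_0+(t^{\omega_i}z_i)_i$ and divide by $t^{\omega\cdot\beta}$. The result tends to $z^\beta$ as $t\to0$. Fix a small $t$, and for $\mathbb V$ near $\mathbb V_0$ replace the chosen element by its projection onto $W(\mathbb V)$. This gives polynomials $g_\beta(z)$ with
$$\|g_\beta^k-z^{k\beta}\|_1\le\tfrac12\quad(1\le k\le N),\qquad |g_\beta|\le C\varepsilon\ \text{ on }E. \tag{5}$$
Here $\|\cdot\|_1$ is the sum of the absolute values of the coefficients. The set $E$ consists of those $z\in[-\frac12,\frac12]^s$ with $\operatorname{dist}(\nu_n(\theta),\mathbb V)\le\varepsilon$.

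**Step 2: higher accuracy.** For $1\le k\le N$, let $\Lambda_k=\{\alpha:\lfloor\alpha/k\rfloor\in\Lambda\}$, so that $|\Lambda_k|\le k^sH$. If $\alpha\notin\Lambda_k$, then $\alpha\ge k\beta$ for some $\beta\in I$. By (5), $z^\alpha$ equals $z^{\alpha-k\beta}g_\beta^k$ plus a polynomial of norm at most $1/2$.

Hence every polynomial $g$ is a sum of three parts:

- one supported on $\Lambda_k$, of norm at most $\|g\|_1$;
- one bounded by $C\varepsilon^k\|g\|_1$ on $E$;
- a remainder of norm at most $\|g\|_1/2$.

Iterating on the remainder shows that, on $E$, $g$ is within $2C\varepsilon^k\|g\|_1$ of a polynomial supported on $\Lambda_k$.

**Step 3: the determinant.** Take any $N$ points of $E$ and form the matrix of their vectors $\nu_l(z)$. By Step 2, it is within $C\varepsilon^k$ of a matrix of rank at most $k^sH$. This is also trivially true for $k=0$. Taking $k=\lceil(i/H)^{1/s}\rceil-1$ bounds its $i$th singular value by $C\varepsilon^{(i/H)^{1/s}-1}$. Since $N\ge l^s/s!$,
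$$\sum_{i=1}^N\big((i/H)^{1/s}-1\big)\ge N\Big(\frac{s}{s+1}(N/H)^{1/s}-1\Big)\ge P_l\Big(\frac1{\Gamma(H)}-\frac{s+1}{l}\Big).$$
Lemma A.1 now gives $|E|^{1+\eta}\le C\varepsilon^{1/\Gamma(H)-(s+1)/l}$. Take $l$ large and $\eta$ small. □

### A.1. Proof of Theorem 3.6

We use the following facts about o-minimal structures (van den Dries, 1998, Chapters 3, 4, 6 and 7).

- Definable images and closures do not increase dimension. A definable subset of $\mathbb R^j$ of dimension less than $j$ is null.
- A point can be chosen definably from each nonempty member of a definable family.
- A definable function on a subset of $\mathbb R^j$ is differentiable outside a set of dimension less than $j$.
- In a definable family of functions of one variable, each domain splits into boundedly many points and intervals on which the function is continuous and monotone.

For a definable family of functions $g$ with $0\le g\le u$, the last fact gives
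$$\int|\partial_ig|\le Cu \tag{6}$$
along each line in direction $i$. The integral is over the domain of $g$, and $C$ depends only on the family. If the domains lie in a fixed box, Fubini's theorem gives $\int\|\nabla g\|\le Cu$.

**Setup.** First fix an invertible $d\times d$ matrix $\mathbf X$ with rows $\mathbf x_1^\top,\dots,\mathbf x_d^\top$. Let $R(\mathbf w)=\mathbf X^{-1}(f(\mathbf x_j;\mathbf w))_{j\le d}$. With $J=H+1$, define
$$Z=\{[R(\mathbf w_1),\dots,R(\mathbf w_J)]:\operatorname{rank}[\mathbf w_1,\dots,\mathbf w_J]\le m\}\subset\mathbb R^{d\times J}.$$
By (1), $\dim Z\le m(D-m)+mJ<dJ$. So the closure of $Z$ is null, and $\operatorname{dist}(\cdot,Z)$ has a gradient of norm one almost everywhere.

Write $\varphi=\mathbf M\nu_n$. It suffices to consider $\mathbf M$ in a fixed box. For $\Theta=(\theta_1,\dots,\theta_J)$, let $\mathbf V(\Theta)=[\nu_n(\theta_1),\dots,\nu_n(\theta_J)]$, and let $\sigma(\Theta)$ be its $J$th singular value. Set
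$$G(\mathbf M,\Theta)=\operatorname{dist}(\mathbf M\mathbf V(\Theta),Z).$$
If the $\theta_i$ are distinct, then $\sigma(\Theta)>0$, because $n\ge J-1$. The map $\mathbf M\mapsto\mathbf M\mathbf V(\Theta)$ is then onto. So for almost every $\mathbf M$, the function $G$ is differentiable at $(\mathbf M,\Theta)$, and the chain rule gives
$$\|\nabla_{\mathbf M}G\|\ge\sigma(\Theta). \tag{7}$$

**Claim 1.** *For almost every $\mathbf M$ and every rational $\eta\in(0,1)$, there is $C$ such that*
$$\sigma(\Theta)\le C\,(G+\|\nabla_\Theta G\|)^{1-\eta}\quad\text{for almost every }\Theta\in Q^J. \tag{8}$$

Let $\mathcal C(u,t)$ be the set of $\mathbf M$ in the box for which $G$ is differentiable at some $(\mathbf M,\Theta)$, $\Theta\in Q^J$, with
$$G+\|\nabla_\Theta G\|\le u,\qquad\|\nabla_{\mathbf M}G\|\ge t.$$
Choose such a $\Theta(\mathbf M)$ definably in $(\mathbf M,u,t)$, and put $g(\mathbf M)=G(\mathbf M,\Theta(\mathbf M))$. Almost everywhere on $\mathcal C(u,t)$, the chain rule gives
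$$t\le\|\nabla g\|+u\,\|\nabla\Theta(\mathbf M)\|.$$
Now $g$ takes values in $[0,u]$, and each coordinate of $\Theta(\mathbf M)$ takes values in $[0,1]$. Integrating and using (6) yields $t\,|\mathcal C(u,t)|\le Cu$.

By the Borel–Cantelli lemma, almost every $\mathbf M$ lies in only finitely many of the sets $\mathcal C(2^{-k},2^{-k(1-\eta)})$. With (7) and Fubini's theorem, this proves (8) wherever $G+\|\nabla_\Theta G\|$ is small. Elsewhere (8) holds because $\sigma$ is bounded.

Fix such an $\mathbf M$. For a subspace $\mathbb S\subset\mathbb R^D$ of dimension at most $m$, let
$$E=E(\mathbb S,\varepsilon)=\{\theta\in Q:\operatorname{dist}(\varphi(\theta),R(\mathbb S))\le\varepsilon\}.$$

**Claim 2.** *For every $p>\Gamma(H)+1$, we have $|E|\le C\varepsilon^{1/p}$, uniformly in $\mathbb S$ and $\varepsilon$.*

Assume $|E|>0$. On $E^J$ we have $G\le\sqrt J\varepsilon$. Apply (6) to $G$ restricted to $\{G\le\sqrt J\varepsilon\}$, along one coordinate of one $\theta_i$. Then integrate over the other coordinates of $\theta_i$ in $[0,1]$, and over the other $J-1$ points in $E$. This gives
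$$\int_{E^J}\|\nabla_\Theta G\|\le C\varepsilon|E|^{J-1}.$$
By Markov's inequality and (8), at least half of the tuples in $E^J$ have
$$\sigma(\Theta)\le\tau:=C(\varepsilon/|E|)^{1-\eta}.$$

For each such tuple, some column of $\mathbf V(\Theta)$ is within $\sqrt J\tau$ of the span of the others. By symmetry, the last column has this property for at least a fraction $1/(2J)$ of all tuples. By Fubini's theorem, we can fix the first $H$ columns, with span $\mathbb V$, so that
$$|\{\theta\in E:\operatorname{dist}(\nu_n(\theta),\mathbb V)\le\sqrt J\tau\}|\ge|E|/(2J).$$
Since $\eta$ is arbitrary, Lemma A.2 gives $|E|\le C(\varepsilon/|E|)^\lambda$ for every $0<\lambda<1/\Gamma(H)$. Rearranging gives $|E|\le C\varepsilon^{1/(1+1/\lambda)}$, as claimed.

With $\varepsilon=cK^{-p}$, any $K$ of these sets therefore cover at most half of $Q$. So for all subspaces $\mathbb S_1,\dots,\mathbb S_K$ of dimension at most $m$,
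$$\int_Q\min_k\operatorname{dist}(\varphi(\theta),R(\mathbb S_k))^2\,d\theta\ge cK^{-2p}. \tag{9}$$

**Claim 3.** *If $s=1$, then for almost every $\mathbf M$ and every $p>H$, (9) holds for large $K$.*

It suffices to treat rational $p$. Let $\Theta_\ell(\theta)=(\theta,\theta+\ell,\dots,\theta+H\ell)$ for $0<\ell\le1$. The Lagrange polynomials for these nodes have coefficients $O(\ell^{-H})$, so $\sigma(\Theta_\ell(\theta))\ge c\ell^H$.

For fixed $\theta$ and $\ell$, (6) and (7) show that the set of $\mathbf M$ in the box with $G(\mathbf M,\Theta_\ell(\theta))\le\ell^p$ has measure at most $C\ell^{p-H}$. This is summable over $\ell=2^{-k}$. So for almost every $\mathbf M$,
$$|\{\theta\in Q:G(\mathbf M,\Theta_\ell(\theta))\le\ell^p\}|\to0\quad\text{as }\ell=2^{-k}\to0. \tag{10}$$

The sets $E(\mathbb S,\varepsilon)$ form a definable family, so each is a union of at most $n_0$ intervals and points. Choose $\ell=2^{-k}$ with $1/8<n_0HK\ell\le1/4$, and let $\varepsilon=\ell^p/\sqrt J$. Suppose $K$ of the sets cover half of $Q$. Remove the last $H\ell$ of each interval. A set of measure at least $1/4$ remains, and each of its points has $G(\mathbf M,\Theta_\ell(\theta))\le\ell^p$. For large $K$ this contradicts (10), which proves the claim.

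**Gaussian inputs.** The function $G$ is jointly definable in $(\mathbf X,\mathbf M,\Theta)$. Hence the properties in (8) and (10) are Borel in $(\mathbf X,\mathbf M)$. By Fubini's theorem, for almost every $\mathbf M$ they hold for almost every $\mathbf X$.

Fix such an $\mathbf M$ and an admissible $p$. If $\mathcal E_K<\infty$, choose a measurable $\mathbf w_K(\theta)$ in a union of $K$ subspaces with excess risk at most $\mathcal E_K+K^{-2p}$. A piecewise constant choice suffices, since $\varphi$ is uniformly continuous. Let
$$F_K(\mathbf X)=\int_Q\|\mathbf X(R(\mathbf w_K(\theta))-\varphi(\theta))\|^2\,d\theta.$$
By (9) with a slightly smaller exponent, $K^{2p}F_K(\mathbf X)\to\infty$ for almost every $\mathbf X$. For Gaussian $\mathbf X$, we have $\mathbb EF_K\le d(\mathcal E_K+K^{-2p})$. Fatou's lemma gives $K^{2p}\mathcal E_K\to\infty$. □

### A.2. Proofs of Lemma 3.2, Theorem 3.3 and Corollary 3.7

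*Proof of Lemma 3.2.* For $s=1$, take $\kappa=0$, $A=\{0,\dots,m-1\}$ and $B=\{0,m,\dots,(h-1)m\}$.

For $s\ge2$, define a homomorphism $\pi:\mathbb Z^s\to\mathbb Z/m\mathbb Z$. Set $\pi(e_i)=q^{i-1}$ whenever $q^{i-1}<m$. Give the remaining $e_i$ distinct unused nonzero residues, which is possible as $m>s$. By base-$q$ expansion, $\pi$ maps $\{0,\dots,q-1\}^s$ onto $\mathbb Z/m\mathbb Z$. Let $A$ be a system of representatives in this box that contains $0,e_1,\dots,e_s$.

Put $\kappa=(q-1)\mathbf 1$. For $\alpha\in\Delta$, let $a(\alpha)$ be its representative, and let $b(\alpha)=\alpha-a(\alpha)\in\mathbb N^s\cap\ker\pi$. Take $B=b(\Delta)$. The sums $a+b$ are distinct and have degree at most $r-1+2s(q-1)$. Hence
$$m|B|\le\frac{(r-1+s(2q-1))^s}{s!}\le mh.$$
Also, $|b|\le r-1+s(q-1)\le(s!\,mh)^{1/s}-1$. □

*Proof of Theorem 3.3.* In the $k$th subspace, the network computes $\mathbf x^\top\Phi_k(\mathbf v)$, where
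$$\Phi_k(\mathbf v)=\sum_{\alpha\in\Delta}\mathbf c_{k,\alpha}\,v_{a(\alpha)}\,v_0^{L-1-|b(\alpha)|}\prod_iv_{e_i}^{b(\alpha)_i}. \tag{11}$$
For $\theta$ in the $k$th cube, we have $z\in[\frac12,\frac32]^s$. Choose $v_a=z^a$. Then $\Phi_k(\mathbf v)=\sum_\alpha\mathbf c_{k,\alpha}z^\alpha=\varphi(\theta)+O(K^{-r/s})$ by Taylor's theorem. The vectors $\mathbf c_{k,\alpha}$ and $\mathbf v$ are uniformly bounded. □

*Proof of Corollary 3.7.* The network has $D=hd+(L-2)h^2+h$ weights, so
$$\frac{m(D-m)}{d-m}=mh+\frac{m\big((h-1)m+(L-2)h^2+h\big)}{d-m}.$$
The last fraction lies in $[0,1)$ when $d\ge mh(m+Lh)$, so $H=mh$. Since $\Gamma(t)\ge t^{1/s}/e$, we have $3m^{1/s}\le9h^{-1/s}\Gamma(mh)$. Now apply Theorems 3.3 and 3.6. □

### A.3. Proof of Proposition 3.4

The vectors $\mathbf c_{k,\alpha}$ arise from the derivatives of $\varphi$ at $\theta_k$ by a fixed invertible transformation. By compactness, they are uniformly linearly independent. By (11), if the Jacobian of $\Phi_k$ at $\mathbf 1$ annihilates $\mathbf u$, then
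$$u_{a(\alpha)}+(L-1)u_0+\sum_ib(\alpha)_i(u_{e_i}-u_0)=0\qquad(\alpha\in\Delta).$$

Since $r>m$, both $\kappa$ and $\kappa+me_i$ lie in $\Delta$. They have the same representative, so $u_{e_i}=u_0$. Next, $s(q-1)\le m$, which follows from $m>s$ if $q=2$ and from $m>(q-1)^s$ otherwise. So $\Delta$ contains $\kappa+\{0,\dots,q-1\}^s$, and every $a\in A$ occurs. Thus $u_a=-(L-1)u_0$ for all $a$, which forces $\mathbf u=\mathbf 0$. The smallest singular value of the Jacobian is therefore bounded below, uniformly in $k$ and $K$.

The singular values of an $N\times j$ standard Gaussian matrix lie within $\sqrt j+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). Apply this to the at most $K$ spaces $\operatorname{span}\{\varphi(\theta),\mathbf c_{k,\alpha}:\alpha\in\Delta\}$, each of dimension at most $mh+1$. With probability at least $1-\delta$, the empirical and Euclidean squared norms agree within a factor of two on all of them. Assume this event.

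Let $k$ be the cube containing $\theta$. Near $\mathbf 1$, the residual $\Phi_k(\mathbf v)-\varphi(\theta)$ is $O(\|\mathbf v-\mathbf 1\|+K^{-1/s})$. So for large $K$, the Hessian of the training loss lies between $c\mathbf I$ and $C\mathbf I$ on a fixed small ball around $\mathbf 1$. The gradient at $\mathbf 1$ is $O(K^{-1/s})$, so the minimizer over this ball is within $O(K^{-1/s})$ of $\mathbf 1$.

Gradient descent with a small fixed step contracts the distance to this minimizer geometrically, and hence stays in the ball. The ball also contains $(z^a)_{a\in A}$, whose loss is $O(K^{-2r/s})$. After $C\log K$ steps, the training loss is therefore $O(K^{-2r/s})$. The selected model has no larger training loss, and its excess risk is at most twice that loss. □

### A.4. Proof of Theorem 3.8

Polynomial immersions form a nonempty open set of coefficients. Theorem 3.6 thus gives $p^\star(D)\le\Gamma(H)+1$.

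For the converse, let $h=\lfloor(D-m-d(d+1))/(d-m)\rfloor$, and take $r,A,B,\Delta$ from (3) and Lemma 3.2. The weights are a vector $\mathbf v\in\mathbb R^A$, an affine map $\mathbf T$ of $\mathbb R^d$, and vectors $\mathbf u_b\in\mathbb R^{d-m}$ for $b\in B$. Any remaining weights are unused. Write $z=(v_{e_1},\dots,v_{e_s})$ and $A'=A\setminus\{e_1,\dots,e_s\}$. Define
$$f(\mathbf x;\mathbf w)=\frac1{v_0}\,\mathbf x^\top\mathbf T\Big(z-\mathbf 1,\ (v_a-z^a)_{a\in A'},\ \sum_{b\in B}z^b\mathbf u_b\Big),$$
and $f=0$ if $v_0=0$. This model is semialgebraic.

Use the cubes of Algorithm 1. Let $\mathbf T_k(\cdot)=\varphi(\theta_k)+\delta\mathbf O_k(\cdot)$, where $\mathbf O_k$ is orthogonal and maps the first $s$ axes onto the tangent space at $\theta_k$. In these coordinates, the image of a neighborhood of $\theta_k$ is a graph
$$(\zeta,g(\zeta),\tilde g(\zeta))\in\mathbb R^s\times\mathbb R^{A'}\times\mathbb R^{d-m},\qquad\|\zeta\|\le1.$$
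For small $\delta$, the $C^r$ norms of $g$ and $\tilde g$ are $O(\delta)$, uniformly in the center.

Set $z=\mathbf 1+\zeta$ and $v_a=z^a+g_a(\zeta)$ for $a\in A'$. This matches the first $m$ coordinates exactly, and $v_0\ne0$. Consider the linear map that sends $(c_\alpha)_{\alpha\in\Delta}$ to the Taylor polynomial of degree $r-1$ of
$$\sum_\alpha c_\alpha v_{a(\alpha)}z^{b(\alpha)}$$
at $\zeta=0$. When $g=0$, this sum is $z^\kappa$ times an arbitrary polynomial of degree less than $r$, so the map is invertible. For a fixed small $\delta$, it therefore has a uniformly bounded inverse.

Choose $\mathbf c_\alpha\in\mathbb R^{d-m}$ to match the Taylor polynomial of $\tilde g$. The equations
$$\mathbf T=v_0\mathbf T_k,\qquad\mathbf u_b=\sum_{a\in A:\,a+b\in\Delta}v_a\mathbf c_{a+b}$$
define an $m$-dimensional subspace of weights. For large $K$, its error on the $k$th cube is $O(\|\zeta\|^r)=O(K^{-r/s})$.

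Thus $p^\star(D)\ge\Gamma(mh)-3m^{1/s}$. Both $mh$ and $H$ equal $mD/(d-m)+O(1)$, which finishes the proof. □

### A.5. Proof of Theorem 3.9

Let $R(\mathbf w)=\mathbb E[\mathbf xf(\mathbf x;\mathbf w)]$. By Bessel's inequality, $R$ is Lipschitz on bounded sets, and the excess risk of $\mathbf w$ is at least $\|R(\mathbf w)-\varphi(\theta)\|^2$. Let $l$ be the least integer with $N:=N_l\ge4mD/d$. Since $l^s/s!\le N_{l-1}<4mD/d$, we have $l\le n$ and
$$\frac{4l}{s+1}\le\frac{4^{1+1/s}s}{s+1}\,\Gamma(mD/d)\le8\,\Gamma(mD/d).$$

Write $\varphi=\mathbf M\nu_n$ with $\mathbf M$ in a fixed box. Consider the admissible tuples $(\mathbf S,\mathbf v_1,\dots,\mathbf v_N,\theta_1,\dots,\theta_N)$ with $|\det[\nu_l(\theta_i)]_i|\ge t$. Call $\mathbf M$ *bad* if some such tuple has $\|\varphi(\theta_i)-R(\mathbf S\mathbf v_i)\|\le\varepsilon$ for all $i$.

This set of tuples contains an $\varepsilon$-net of size $C\varepsilon^{-mD-(m+s)N}$. A bad $\mathbf M$ satisfies the same inequalities, with $C\varepsilon$, at some point of the net. Fix that point and the coefficients of degree above $l$. The map from the other coefficients to $(\varphi(\theta_i))_i$ has Jacobian determinant at least $t^d$ in absolute value. So the bad set has measure at most
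$$C\varepsilon^{(d-m-s)N-mD}\,t^{-d}\le C(\varepsilon^{N/4}/t)^d.$$

Take $t=\varepsilon^{N/4-\eta}$ and $\varepsilon=2^{-k}$. By the Borel–Cantelli lemma, for almost every $\mathbf M$ and every rational $\eta>0$, the matrix $\mathbf M$ is bad for only finitely many $k$. For larger $k$, let $E$ be the set of $\theta$ for which $\varphi(\theta)$ is within $\varepsilon$ of $R(\mathbf S\mathbf v)$ for a given $\mathbf S$ and some admissible $\mathbf v$. Lemma A.1 gives
$$|E|^{(1+\eta)P_l}\le C\varepsilon^{N/4-\eta}.$$
Hence $|E|\le C\varepsilon^{1/p}$ for every $p>4l/(s+1)$. By monotonicity, this extends to all $\varepsilon$. As in (9), $\mathcal E_K\ge cK^{-2p}$. Applying this with a slightly smaller $p$ proves the theorem. □
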